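# OPTIMAL WEIGHTED RIESZ PRECONDITIONERS FOR A SEVERELY ILL POSED OPTIMALITY SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Tikhonov regularized recovery of an elliptic source, supported in a convex set $D$, from data on the boundary of a convex domain $\Omega\supset\overline D$. Nielsen and Mardal precondition the optimality system with Riesz maps. The condition number is then of order $\alpha^{-1}$, where $\alpha$ is the regularization parameter, and their bound for MINRES is $O([\ln(\alpha^{-1})]^2)$ iterations. We determine how much can be gained by inserting arbitrary scalar weights into these Riesz maps. In the plane, for smooth domains and polygons without acute angles, the best condition number has exact order $\ln(\alpha^{-1})$. An explicit weight attains this order, and MINRES then reduces the preconditioned residual by a fixed factor in $O(\ln(\alpha^{-1}))$ iterations. For the operator $-\Delta+1$ in three or more dimensions, the logarithmic upper bound holds if $D$ and $\Omega$ are both balls. For every other convex pair, all weights give a condition number of at least $\alpha^{-c}$ for some $c>0$. The results concern the undiscretized system as $\alpha\to0$.

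**Key words.** KKT systems, MINRES, operator preconditioning, inverse source problems, limiting Carleman weights

**AMS subject classifications.** 65F08, 65N21, 49K20, 35B60

## 1. Introduction

All-at-once methods for inverse problems compute the control, the state, and the Lagrange multiplier from one indefinite system. Their cost depends on how well this system can be preconditioned for small $\alpha$. This is particularly difficult when a gap separates the unknown source from the measurements, because the problem is then severely ill posed. We study

$$\min_{v\in L^2(\Omega),\,u\in H^1(\Omega)}\Big\{\tfrac12\|u-u_{\rm obs}\|^2_{L^2(\partial\Omega)}+\tfrac12\alpha\|v\|^2_{L^2(\Omega)}\Big\}\tag{1.1}$$

subject to

$$-\nabla\cdot(\gamma\nabla u)+u=-1_Dv\ \text{ in }\Omega,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega.\tag{1.2}$$

Here $D,\Omega\subset\mathbb R^d$ are convex, $\overline D\subset\Omega$, and $\gamma$ is a positive $C^2$ function.

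Examples 1 and 2 of Nielsen and Mardal [16] have this form, with two concentric squares. Their preconditioner consists of the Riesz maps of $L^2$ and $H^1$ and leaves a condition number of order $\alpha^{-1}$. Assuming exponential decay of the small eigenvalues, they bound the number of MINRES iterations by $O([\ln(\alpha^{-1})]^2)$; see also [15]. The counts they observe are close to $O(\ln(\alpha^{-1}))$.

Weights in the $H^1$ inner products do not change the structure of this method: each iteration still involves two scalar, symmetric, second order operators. Let $\kappa_*(\alpha)$ be the infimum of the condition numbers obtainable in this way, with measurable weights that may depend on $\alpha$. We prove the following for small $\alpha$.

**(a)** Let $d=2$, and let each domain be smooth or a polygon without acute angles. Then
$$c\ln(\alpha^{-1})\le\kappa_*(\alpha)\le C\ln(\alpha^{-1}).$$
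This covers both examples mentioned above. The weight giving the upper bound is built from one harmonic function, which does not depend on $\alpha$.

**(b)** Let $d\ge3$ and $\gamma=1$. If $D$ and $\Omega$ are balls, not necessarily concentric, then $\kappa_*(\alpha)\le C\ln(\alpha^{-1})$. Otherwise $\kappa_*(\alpha)\ge\alpha^{-c}$.

Thus weighting reduces the condition number exponentially for a square in a square, but not for a cube in a cube. The upper bounds give $O(\ln(\alpha^{-1}))$ MINRES iterations, with the residual measured in the norm of the new preconditioner. The lower bounds concern condition numbers, not iteration counts.

Preconditioners that are robust in $\alpha$ are known for distributed control and observation [18, 20]. With fourth order blocks, they are also known when one of the two covers the domain [14, 19]. The augmented Lagrangian preconditioner of [1] is likewise aimed at invertible control operators. For (1.1)–(1.2) we know of no earlier preconditioner of second order type with a subpolynomial condition number, and of no published lower bound valid for all weights.

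The mechanism comes from unique continuation. The state and the multiplier must carry essentially reciprocal weights, so Carleman estimates are needed for an exponent and for its negative. Such exponents are the *limiting Carleman weights* of Kenig, Sjöstrand, and Uhlmann [12]. Harmonic functions have this property in the plane, which is exploited in, e.g., [4]. In higher dimensions, smooth limiting weights have umbilical level sets and are classified in [6]. Carleman weights have been used in numerical methods as part of the cost functional [3, 7]. Here the functional is left unchanged.

Sections 2 and 3 fix the setting. Sections 4 and 5 prove the two bounds in (a), and section 6 proves (b). The estimates for the Laplacian are derived in the appendices.

## 2. Assumptions

We always assume that

- ($\mathcal A1$) $D$ and $\Omega$ are bounded convex domains with $\overline D\subset\Omega$, and $\gamma\in C^2(\overline\Omega)$ is positive.

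Each theorem uses one of the following in addition:

- ($\mathcal A2$) $d=2$, and each of $D$, $\Omega$ has a $C^\infty$ boundary or is a polygon with all angles at least $\pi/2$.
- ($\mathcal A3$) $d\ge3$ and $\gamma=1$.

Put $G=\Omega\setminus\overline D$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\Omega$, $D$, and $\gamma$. The parameter $\alpha$ is sufficiently small in terms of these data. We write $\|\cdot\|_E$ for the $L^2$ norm on a set $E$, and omit $E$ when it is $\Omega$ or $\partial\Omega$.

## 3. Optimality system and weighted Riesz maps

Let $T:H^1(\Omega)\to L^2(\partial\Omega)$ be the trace, and let

$$\langle Au,w\rangle=\int_\Omega(\gamma\nabla u\cdot\nabla w+uw),\qquad\langle Bv,w\rangle=\int_Dvw.$$

With primes denoting duals, the optimality system is $\mathcal A_\alpha x=(0,T'u_{\rm obs},0)$, where

$$\mathcal A_\alpha=\begin{bmatrix}\alpha I&0&B'\\0&T'T&A\\B&A&0\end{bmatrix},\qquad x=(v,u,w)\in\mathcal X=L^2\times H^1\times H^1.$$

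The operator $\mathcal A_\alpha:\mathcal X\to\mathcal X'$ is a symmetric isomorphism [16].

**Definition 3.1.** A *weighted Riesz map* $\mathcal R=\operatorname{diag}(R_1,R_2,R_3)$ is the Riesz map of an equivalent Hilbert norm $\|x\|_{\mathcal R}^2=\|v\|_1^2+\|u\|_2^2+\|w\|_3^2$ on $\mathcal X$ such that

$$\|\phi\|_j^2=\int_\Omega a_j|\nabla\phi|^2+c_j(\phi,\phi),\qquad j=2,3.$$

Here $a_j$ is a positive scalar function with $a_j,a_j^{-1}\in L^\infty$, and $c_j$ is a nonnegative compact symmetric form on $H^1(\Omega)$. No uniformity in $\alpha$ is required.

The norm $\|\cdot\|_1$ is arbitrary, and $c_j$ may contain mass terms, boundary terms, and nonlocal terms of finite rank. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_{\mathcal R}$. In these norms, the spectral condition number of $\mathcal R^{-1}\mathcal A_\alpha$ is $\kappa=\|\mathcal A_\alpha\|\|\mathcal A_\alpha^{-1}\|$. Its infimum over all weighted Riesz maps is $\kappa_*(\alpha)$.

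We shall repeatedly use that $\mathcal A_\alpha x=f$ implies

$$\alpha\|v\|^2+\|Tu\|^2=\langle f_1,v\rangle+\langle f_2,u\rangle-\langle f_3,w\rangle\le\|f\|_*\|x\|_{\mathcal R}.\tag{3.1}$$

## 4. Upper bound in the plane

In this section ($\mathcal A2$) holds.

### 4.1. The weight

There is a conformal map $\Psi$ of a cylinder

$$Z=\{\zeta=s+i\theta:\ 0<s<\ell,\ \theta\in\mathbb R/2\pi\mathbb Z\}$$

onto $G$, with $s=0$ corresponding to $\partial D$. We identify functions on $G$ and $Z$, and put $s=0$ in $D$. Thus $s/\ell$ is harmonic in $G$, with boundary values $0$ and $1$ and Dirichlet integral $2\pi/\ell$. The norm $\|\cdot\|_Z$ refers to $ds\,d\theta$.

Let $n$ be the largest integer with $\alpha n^3e^{2n\ell}\le1$, so that

$$\alpha n^3e^{2n\ell}\asymp1,\qquad n\asymp\ln(\alpha^{-1}).\tag{4.1}$$

With $\delta=\operatorname{dist}(\cdot,\partial D)$, define

$$\omega=e^{-ns}\ \text{ in }G,\qquad\omega=1+n\delta\ \text{ in }D.$$

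Our preconditioner is given by

$$\begin{aligned}\|v\|_1^2&=\alpha\|v\|^2,\\ \|u\|_2^2&=\alpha n^2\int_\Omega\omega^{-2}(|\nabla u|^2+u^2)+\|Tu\|^2,\\ \|w\|_3^2&=\frac1{\alpha n^2}\int_\Omega\omega^2(|\nabla w|^2+w^2)+\frac1\alpha\|w\|_D^2.\end{aligned}\tag{4.2}$$

We need some facts about $\Psi$; see [17, Chapter 3]. Away from the corners it is smooth up to the boundary, with $\Psi'\ne0$. At a corner where $G$ has angle $\beta\pi$, reflection shows that $\Psi(\zeta)-\Psi(\zeta_0)$ equals $(\zeta-\zeta_0)^\beta$ times a zero-free holomorphic function. By ($\mathcal A2$), $1<\beta\le3/2$ on $\partial D$ and $1/2\le\beta<1$ on $\partial\Omega$.

Let $r$ be the distance in $Z$ to the preimages of the corners, with $r=1$ if there are none. Then

$$r^{1/2}\lesssim|\Psi'|\lesssim1\quad(s<2\ell/3),\qquad1\lesssim|\Psi'|\lesssim r^{-1/2}\quad(s>\ell/3),\tag{4.3}$$

and $\Psi''\in L^{2+\epsilon_0}(\{s<2\ell/3\})$ for some $\epsilon_0>0$.

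Conformal invariance of the Dirichlet integral and Poincaré's inequality give $H^1(G)=H^1(Z)$, with equivalent norms. In particular, the squared $H^{1/2}(\partial D)$ norm of $\sum\phi_ke^{ik\theta}$ is equivalent to $\sum(1+|k|)|\phi_k|^2$. Finally,

$$\|h\|_G^2\lesssim\int_Z\frac{|h|^2}{r}\lesssim\|h\|_Z\|h\|_{H^1(Z)}.\tag{4.4}$$

For the second inequality, reflect $h$ across $\partial Z$, localize, and integrate by parts using $\operatorname{div}(\zeta/|\zeta|)=1/|\zeta|$.

### 4.2. Two stability estimates

The proof uses the auxiliary norms

$$\begin{aligned}\|u\|_V^2&=\int_\Omega\omega^{-2}(|\nabla u|^2+u^2)+n^2\|e^{ns}u\|_Z^2+n^{4/3}\|e^{ns}u\|_G^2+n^{-1}\|u\|_D^2+ne^{2n\ell}\|Tu\|^2,\\ \|w\|_Q^2&=\int_\Omega\omega^2(|\nabla w|^2+w^2)+n^2\|e^{-ns}w\|_Z^2+n^2\|w\|_D^2.\end{aligned}$$

Apply (4.4) and the trace inequality $\|Th\|^2\lesssim\|h\|_G\|h\|_{H^1(G)}$ to $h=e^{-ns}w$. This gives

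$$\|e^{-ns}w\|_G\lesssim n^{-1/2}\|w\|_Q,\qquad e^{-n\ell}\|Tw\|\lesssim n^{-1/4}\|w\|_Q,\qquad\int_G|uw|\lesssim n^{-7/6}\|u\|_V\|w\|_Q.\tag{4.5}$$

**Lemma 4.1.** *For all $u,w\in H^1(\Omega)$, $v\in L^2(\Omega)$, and $y\in L^2(\partial\Omega)$,*

$$\|u\|_V\lesssim n\|Au+Bv\|_{Q'}+ne^{n\ell}\|Tu\|+n^{-1/2}\|v\|,\tag{4.6}$$

$$\|w\|_Q\lesssim n\|Aw+T'y\|_{V'}+e^{-n\ell}\|y\|+n^{3/2}\|w\|_D.\tag{4.7}$$

*Proof.* Appendices A and B prove both estimates with $A$ replaced by $A_0$, where $\langle A_0u,w\rangle=\int_\Omega\nabla u\cdot\nabla w$.

Multiplication by $\gamma^{\pm1/2}$ is uniformly bounded in all norms involved. In terms of $\gamma^{1/2}u$ and $\gamma^{1/2}w$, the operator $A$ becomes

$$A_0+q+T'bT,\qquad q=\gamma^{-1}+\gamma^{-1/2}\Delta\gamma^{1/2},\quad b=-\gamma^{-1/2}\partial_\nu\gamma^{1/2}.\tag{4.8}$$

We may therefore assume that $A$ has this form. It is still coercive, and $q$ and $b$ are bounded.

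Let $N$ be the right side of (4.6). Apply the estimate for $A_0$ with the control $v+1_Dqu$. By (4.5),

$$\|u\|_V\lesssim N+n^{-1/6}\|u\|_V+n^{-1/2}\|u\|_D.$$

Since $\|w\|_Q\lesssim n\|w\|_{H^1}$ on $H_0^1(D)$, coercivity of the Dirichlet problem in $D$ gives

$$\|u\|_D\lesssim\|u\|_{H^1(G)}+n\|Au+Bv\|_{Q'}+\|v\|\lesssim\|u\|_V+n^{1/2}N.$$

For large $n$ this proves (4.6).

For (4.7), apply the estimate for $A_0$ with $y+bTw$. The additional terms are bounded by a constant times $(n^{-1/6}+n^{-1/4})\|w\|_Q+n^{3/2}\|w\|_D$. The first of these is absorbed. ∎

The estimates have dual forms. For $f\in V'$ and $g\in Q'$ there are $w_1,y_1,u_1,v_1$ with

$$Aw_1+T'y_1=f,\qquad\|w_1\|_Q+e^{-n\ell}\|y_1\|+n^{3/2}\|w_1\|_D\lesssim n\|f\|_{V'},\tag{4.9}$$

$$Au_1+Bv_1=g,\qquad\|u_1\|_V+ne^{n\ell}\|Tu_1\|+n^{-1/2}\|v_1\|\lesssim n\|g\|_{Q'}.\tag{4.10}$$

Indeed, (4.6) bounds the functional $(Au+Bv,Tu,v)\mapsto\langle f,u\rangle$. The Hahn–Banach theorem represents it as $\langle Au+Bv,w_1\rangle+(y_1,Tu)+(z,v)$. Taking $u=0$ gives $z=-1_Dw_1$, and (4.9) follows. In the same way (4.7) gives (4.10). This argument applies to $A_0$ as well.

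### 4.3. Spectrum and convergence

**Theorem 4.2.** *Assume ($\mathcal A1$) and ($\mathcal A2$), and define $\mathcal R$ by (4.2). For small $\alpha$,*

$$\operatorname{sp}(\mathcal R^{-1}\mathcal A_\alpha)\subset\Big[-C,-\frac c{\ln(\alpha^{-1})}\Big]\cup\Big[\frac c{\ln(\alpha^{-1})},C\Big].$$

*For every right-hand side and initial guess, preconditioned MINRES reduces the $\|\cdot\|_*$ norm of the residual by a factor $\epsilon\in(0,1)$ within $C\ln(\alpha^{-1})\ln(2/\epsilon)$ iterations.*

*Proof.* The weights in $\|\cdot\|_2$ and $\|\cdot\|_3$ are reciprocal. The Cauchy–Schwarz inequality, applied to each block, therefore gives $\|\mathcal A_\alpha\|\le C$.

Let $\mathcal A_\alpha x=f$ and $E^2=\alpha\|v\|^2+\|Tu\|^2$. The first equation yields $\alpha^{-1/2}\|w\|_D\le\|f\|_*+E$. By (4.1),

$$\|\cdot\|_2\lesssim\alpha^{1/2}n\|\cdot\|_V,\qquad\|\cdot\|_3\le\alpha^{-1/2}n^{-1}\|\cdot\|_Q.$$

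Hence $\|f_2\|_{V'}\lesssim\alpha^{1/2}n\|f\|_*$ and $\|f_3\|_{Q'}\le\alpha^{-1/2}n^{-1}\|f\|_*$. Insert these bounds into (4.6) and into (4.7) with $y=Tu$. Using (4.1) and then (3.1), we obtain

$$\|x\|_{\mathcal R}\lesssim n\|f\|_*+n^{1/2}E\le n\|f\|_*+(n\|f\|_*\|x\|_{\mathcal R})^{1/2}.$$

Thus $\|\mathcal A_\alpha^{-1}\|\lesssim n$. The iteration count follows from the standard bound $2((\kappa-1)/(\kappa+1))^{\lfloor k/2\rfloor}$ for the relative residual after $k$ steps [9]. ∎

*Remark.* The stopping norm depends on the preconditioner, so it differs from the one in [16]. It controls the error in the Tikhonov norm with little loss. If MINRES starts from zero and stops at step $k$, then (3.1) gives

$$\alpha\|v-v_k\|^2+\|T(u-u_k)\|^2\lesssim\epsilon^2\ln(\alpha^{-1})\|u_{\rm obs}\|^2.$$

## 5. Lower bound in the plane

### 5.1. Necessary conditions

Now let $\mathcal R$ be any weighted Riesz map, in any dimension. We rescale it so that $\|\mathcal A_\alpha\|=1$ and $\|\mathcal A_\alpha^{-1}\|=\kappa$. Parts (ii) and (iii) below are necessary conditions of Brezzi type; cf. [20].

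**Lemma 5.1.**

1. *(i) $a_2a_3\ge\gamma^2$ almost everywhere.*
2. *(ii) If $Au+Bv=0$, then $\|u\|_2^2\le\kappa(\alpha\|v\|^2+\|Tu\|^2)$.*
3. *(iii) If $Aw+T'y=0$, then $\|w\|_3^2\le\kappa(\alpha^{-1}\|w\|_D^2+\|y\|^2)$.*

*Proof.* For $\phi_2,\phi_3\in C_c^\infty(\Omega)$, insert the functions $\lambda^{-1}\phi_j\sin(\lambda x_1)$ into $|\langle Au,w\rangle|\le\|u\|_2\|w\|_3$. They tend weakly to zero as $\lambda\to\infty$, so the compact forms vanish in the limit. Hence

$$\Big|\int\gamma\phi_2\phi_3\Big|^2\le\int a_2\phi_2^2\int a_3\phi_3^2.$$

This extends to $L^2$ functions, and the choice $\phi_3=\gamma\phi_2/a_3$ gives (i).

For (ii), solve $\mathcal A_\alpha(\hat v,\hat u,\hat w)=(0,R_2u,0)$. By (3.1), $\alpha\|\hat v\|^2+\|T\hat u\|^2\le\kappa\|u\|_2^2$. Testing with $(v,u,0)$ gives $\|u\|_2^2=\alpha(\hat v,v)+(T\hat u,Tu)$. Now apply the Cauchy–Schwarz inequality.

For (iii), use the right-hand side $(0,0,R_3w)$ and the identity $\|w\|_3^2=(\hat v,w)_D-(y,T\hat u)$ in the same way. ∎

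The lemma also holds for complex functions, by adding the inequalities for the real and imaginary parts.

### 5.2. The logarithm is necessary

**Theorem 5.2.** *Under ($\mathcal A1$) and ($\mathcal A2$), $\kappa_*(\alpha)\ge c\ln(\alpha^{-1})$ for small $\alpha$.*

*Proof.* By Lemma 5.1(i), $\int|\nabla u||\nabla w|\lesssim\|u\|_2\|w\|_3$. The left side does not involve the unknown weights. We construct exact solutions for which it is large.

Let $k=n+J$, where the integer $J>0$ will be fixed below and $n$ is large in terms of $J$. Only constants written $C_J$ depend on $J$. Let $\chi_1(s)$ rise smoothly from $0$ to $1$ on $[\ell/8,\ell/4]$, and put $\chi_2(s)=\chi_1(\ell-s)$. Let $\Pi(z)=\prod(z-z_j)^2$, where $z=x_1+ix_2$ and $z_j$ runs over the corners of $D$. In $G$ define

$$w_0=\gamma^{-1/2}\chi_1e^{k\zeta},\qquad u_0=\gamma^{-1/2}\chi_2\Pi e^{-k\zeta}.$$

Extend $w_0$ by zero to $D$. Its Neumann data are bounded by $C_Jne^{n\ell}$, by (4.3).

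Near a corner of $D$ we have $|\zeta'(z)|\lesssim|z-z_j|^{-1/3}$ and $|\zeta''(z)|\lesssim|z-z_j|^{-4/3}$. The factor $\Pi$ cancels these singularities, so $\|u_0\|_{H^2(G)}\le C_Jn^{3/2}$. Extend $u_0$ to $H^2(\Omega)$ with a bound of the same form.

Choose $y_0$ to cancel the Neumann data of $w_0$, and $v_0$ to cancel $Au_0$ in $D$. In the variables of (4.8), the residuals then come only from $q$ and from derivatives of the cutoffs. By (4.5),

$$\|Aw_0+T'y_0\|_{V'}\le Ce^{J\ell/4}+C_Jn^{-1/6},\qquad\|Au_0+Bv_0\|_{Q'}\le Ce^{-3J\ell/4}+C_Jn^{-1/2}.$$

Remove these residuals by (4.9) and (4.10), and put $(w,y)=(w_0-w_1,y_0-y_1)$ and $(u,v)=(u_0-u_1,v_0-v_1)$. Then $Aw+T'y=0$ and $Au+Bv=0$. Moreover, (4.1) gives

$$\alpha\|v\|^2+\|Tu\|^2\le C_J\alpha n^3,\qquad\alpha^{-1}\|w\|_D^2+\|y\|^2\le\frac{C_J}{\alpha n}.$$

Lemma 5.1 therefore yields $\|u\|_2\|w\|_3\le C_J\kappa n$.

Consider the band $S=\{3\ell/8<s<5\ell/8\}\subset Z$, with gradients taken in $Z$. On $S$ we have $e^{ks}|\nabla u_0|\ge cn$ and $e^{-ks}|\nabla w_0|\ge cn$, whereas

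$$\|e^{ks}\nabla u_1\|_S+\|e^{-ks}\nabla w_1\|_S\le e^{5J\ell/8}\|u_1\|_V+e^{-3J\ell/8}\|w_1\|_Q\le Cne^{-J\ell/8}.$$

Fix $J$ large. By Chebyshev's inequality, $|\nabla u||\nabla w|\gtrsim n^2$ on half of $S$. The integral of this product is conformally invariant. Consequently $n^2\lesssim\kappa n$. ∎

## 6. Higher dimensions

**Theorem 6.1.** *Assume ($\mathcal A1$) and ($\mathcal A3$). If $D$ and $\Omega$ are both balls, then $\kappa_*(\alpha)\le C\ln(\alpha^{-1})$ for small $\alpha$. Otherwise there is $c>0$ such that $\kappa_*(\alpha)\ge\alpha^{-c}$ for small $\alpha$.*

The first assertion is proved in Appendix C. For the second we cannot apply the classification in [6], since the weights are only measurable and vary with $\alpha$. Instead we show that their exponential growth rates are forced to be smooth.

*Proof of the second assertion.* Put $\tau=\frac12\ln(\alpha^{-1})$. If no such $c$ exists, there are a sequence $\alpha\to0$ and weighted Riesz maps, normalized as in section 5.1, with $\ln\kappa=o(\tau)$. We show that $D$ and $\Omega$ are then balls.

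**Step 1: growth rates.** For $x\in\Omega$ and $j=2,3$, define along this sequence

$$\psi_j(x)=\inf_{\rho>0}\ \limsup\frac1{2\tau}\ln\int_{B(x,\rho)\cap\Omega}a_j.$$

These functions are upper semicontinuous. Let $K\subset\Omega$ be compact, $x$ an interior point of $K$, and $\chi$ continuous. The definition and a finite covering of $K$ give

$$(\psi_j+\chi)(x)\le\limsup\frac1{2\tau}\ln\int_Ka_je^{2\tau\chi}\le\max_K(\psi_j+\chi).\tag{6.1}$$

Lemma 5.1 now gives four bounds.

- **$\psi_2\le-1$ in $D$.** Use $u\in C_c^\infty(D)$ with $\nabla u(x)\ne0$, and $v=\Delta u-u$.
- **$\psi_2\le0$ in $\Omega$.** For $x\notin D$ it suffices to find $v\in C_c^\infty(D)$ whose state has $\nabla u(x)\ne0$. If there were none, the Neumann Green function $\Gamma$ would satisfy $\nabla_x\Gamma(x,\cdot)=0$ in $D$. By analyticity this would hold in $\Omega\setminus\{x\}$, contradicting the singularity at $x$.
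- **$\psi_3\le1$ in $\Omega$.** Use $w=e^{x_1}$.
- **$\psi_3\le\Lambda\operatorname{dist}(\cdot,\partial\Omega)$,** where $\Lambda=1/\operatorname{dist}(D,\partial\Omega)$. For $x_0\in\partial\Omega$, take an outer supporting unit normal $\nu$ and a unit vector $e\perp\nu$. Use $w=e^{\xi\cdot(x-x_0)}$ with $\xi=\Lambda\tau\nu+i(\Lambda^2\tau^2-1)^{1/2}e$. Then $\Delta w=w$, $|w|\le1$ in $\Omega$, and $|w|\le e^{-\tau}$ in $D$. Hence $\|w\|_3^2\lesssim\kappa\tau^2$, and (6.1) gives $\psi_3(x)\le\Lambda|x-x_0|$.

Lemma 5.1(i) and the Cauchy–Schwarz inequality also give

$$\psi_2+\psi_3\ge0.\tag{6.2}$$

In particular, both functions are bounded.

**Step 2: a differential inequality.** Put $U_2=\Omega$ and $U_3=G$. We claim the following.

*If $\chi$ is $C^2$, $\psi_j-\chi$ has a local maximum at $x_0\in U_j$, and $\nabla\chi(x_0)\ne0$, then at $x_0$*

$$\chi_{\nu\nu}+\chi_{ee}\ge0\quad\text{for every unit vector }e\perp\nu:=\nabla\chi/|\nabla\chi|.\tag{6.3}$$

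Subscripts here denote entries of the Hessian. The proof adapts Hörmander's necessity argument for Carleman estimates [10, Chapter VIII].

Let $\phi\in C_c^\infty(U_j)$. Then $\langle A\partial_m\phi,h\rangle=-\int(\phi-\Delta\phi)\partial_mh$. Apply $\|x\|_{\mathcal R}\le\kappa\|\mathcal A_\alpha x\|_*$ to the vector whose only nonzero component is $\partial_m\phi$, in position $j$. Using $a_2a_3\ge1$ and summing over $m$, we get

$$\int a_j|\nabla^2\phi|^2\le d\,\kappa^2\int a_j|\phi-\Delta\phi|^2.\tag{6.4}$$

Suppose that (6.3) fails for some $e$. Constants in the rest of this step may depend on $\chi$. Choose coordinates with $x_0=0$, $e_1=-\nu$, and $e_2=e$. Assume $\chi(0)=0$, and write $\lambda=|\nabla\chi(0)|$, $z=x_1+ix_2$, and $x'=(x_3,\dots,x_d)$. For $\varrho>0$ and $\mu\in\mathbb C$, put

$$\eta=z+\frac{|x'|^2}{\bar z-\varrho},\qquad\Phi=\lambda\eta+\mu\eta^2=\lambda z+\mu z^2-\frac\lambda\varrho|x'|^2+O(|x|^3).$$

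Choose $\mu$ to cancel the trace-free part of the Hessian of $\chi$ in $(x_1,x_2)$. What remains in these variables is negative definite. For small $\varrho$ it follows that

$$\operatorname{Re}\Phi+\chi\le-c|x|^2\quad\text{near }0.\tag{6.5}$$

We construct an exact solution with this phase from functions of Bateman's type [2]. For holomorphic $h$ and $F$, direct differentiation with $\Delta=4\partial_z\partial_{\bar z}+\Delta_{x'}$ gives

$$\Delta\big[(\varrho-\bar z)^{1-d/2}h(\bar z)F(\eta)\big]=4(\varrho-\bar z)^{1-d/2}h'(\bar z)F'(\eta).$$

Take $t_0>0$ with $8|\mu|t_0\le\lambda$. Let $F_0(t)=e^{\tau(\lambda t+\mu t^2)}$ and $F_m(t)=\int_{-t_0}^tF_{m-1}$. If $|t|\le t_0/4$, then $\ln|F_0|$ increases at rate at least $\tau\lambda/2$ along the segment from $-t_0$ to $t$. Cauchy's formula for repeated integration therefore gives $|F_m(t)|\le(2/(\tau\lambda))^m|F_0(t)|$. Hence

$$\phi_\tau=(\varrho-\bar z)^{1-d/2}\sum_{m\ge0}\frac{(\bar z/4)^m}{m!}F_m(\eta)$$

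solves $\Delta\phi_\tau=\phi_\tau$ on a fixed small ball $B(0,\rho)$. For large $\tau$ it satisfies

$$|\phi_\tau|+|\nabla\phi_\tau|\le C\tau e^{\tau\operatorname{Re}\Phi},\qquad|\partial_z^2\phi_\tau|\ge c\tau^2e^{\tau\operatorname{Re}\Phi}.$$

Multiply $\phi_\tau$ by a cutoff supported in $B(0,\rho)$ and equal to one on $B(0,\rho/2)$, and insert the product into (6.4). By (6.1), the left side has growth rate at least $\psi_j(0)$. By (6.1), (6.5), and the local maximum property, the right side has growth rate at most

$$\max_{\rho/2\le|x|\le\rho}(\psi_j+\operatorname{Re}\Phi)\le\psi_j(0)-c\rho^2/4.$$

This contradiction proves (6.3).

**Step 3: comparison.** Let $U\subset U_j$ be open. Suppose that $\chi\in C^2(U)\cap C(\overline U)$ has no critical points and solves the $d$-Laplace equation

$$\Delta\chi+(d-2)\chi_{\nu\nu}=0.\tag{6.6}$$

*If $\limsup(\psi_j-\chi)\le0$ at $\partial U$, then $\psi_j\le\chi$ in $U$.*

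Indeed, the left side of (6.6) is the sum of $\chi_{\nu\nu}+\chi_{ee}$ over an orthonormal basis of $\nu^\perp$, so one term is nonpositive. That term becomes negative when $\chi$ is replaced by $\chi-\epsilon\chi^2$ with small $\epsilon>0$. By Step 2, $\psi_j-\chi+\epsilon\chi^2$ has no interior maximum. Now let $\epsilon\to0$.

We use this to extend the bound $\psi_2\le-1$ to each $x_0\in\partial D$. By convexity there are closed balls $\overline B(x_t,t)\subset D$ with $|x_t-x_0|\le Ct$ as $t\to0$. Fix $R<\operatorname{dist}(D,\partial\Omega)$. On the annulus $t<|x-x_t|<R$, compare $\psi_2$ with

$$-\frac{\ln(R/|x-x_t|)}{\ln(R/t)},$$

which solves (6.6). Letting $t\to0$ gives $\psi_2(x_0)\le-1$.

**Step 4: rigidity.** Let $\varphi$ be the $d$-capacitary function of the convex ring $G$, equal to $1$ on $\overline D$ and to $0$ on $\partial\Omega$. By a theorem of Lewis [13], $\varphi$ is continuous on $\overline\Omega$ and has convex superlevel sets. In $G$ it is real analytic, has no critical points, and solves (6.6).

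Steps 1 and 3 give $\psi_2\le-\varphi$ and $\psi_3\le\varphi$ in $G$. By (6.2), both inequalities are equalities. We may therefore apply (6.3) to both $\varphi$ and $-\varphi$ at every point of $G$. It follows that

$$\varphi_{ee}=-\varphi_{\nu\nu}\quad\text{for all unit vectors }e\perp\nabla\varphi.$$

Every level set $\{\varphi=t\}$, $0<t<1$, is thus a compact connected totally umbilical hypersurface. Since $d\ge3$, it is a sphere. Letting $t\to0$ and $t\to1$ shows that $\Omega$ and $D$ are balls. ∎

## 7. Conclusion

For the planar source problems of [16], weighting the Riesz maps lowers the condition number from order $\alpha^{-1}$ to order $\ln(\alpha^{-1})$, and no scalar weights do better. For $-\Delta+1$ on convex domains in higher dimensions, a subpolynomial condition number is attainable with such weights exactly when both domains are balls.

The bounds carry over to preconditioners that are spectrally equivalent, uniformly in $\alpha$, to those considered. We have not analyzed finite element discretizations or multigrid cycles for (4.2), and we report no computations. The exponent $c$ in Theorem 6.1 is not explicit.

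## Appendix A. The state estimate for the Laplacian

We first record a fact about harmonic functions in $D$.

**Lemma A.1.** *Let $p\in H^1(D)$ be real and harmonic, with trace $\sum_{|k|>n}p_ke^{ik\theta}$. Put $H^2=\sum|k||p_k|^2$. Then $n\|p\|_D+\|\omega\nabla p\|_D\lesssim H$.*

*Proof.* Let $\phi\in H_0^1(D)$ solve $\Delta\phi=p$. Since $D$ is convex, $\|\phi\|_{H^2}\lesssim\|p\|_D$. Extend $\partial_1\phi+i\partial_2\phi$ boundedly to $X\in H^1(\Omega)$, vanishing for $s>2\ell/3$. By (4.3) and the integrability of $\Psi''$, we have $\|\overline X\Psi'\|_{H^1(Z)}\lesssim\|p\|_D$. Green's formula and the trace theorem on $Z$ give

$$\|p\|_D^2=\int_{s=0}p\operatorname{Re}(\overline X\Psi')\,d\theta\lesssim\Big(\sum|p_k|^2/|k|\Big)^{1/2}\|p\|_D\le\frac Hn\|p\|_D.$$

The remaining bound follows from $\|\nabla p\|_D\lesssim H$ and Caccioppoli's inequality $\|\delta\nabla p\|_D\le2\|p\|_D$. ∎

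We now prove (4.6) for $A_0$, factoring the Laplacian on the cylinder as in [11]. Put $g=A_0u+Bv$ and $\eta=\|g\|_{Q'}$, and let $N$ be the right side of (4.6). By the Riesz representation theorem and (4.4),

$$\langle g,w\rangle=\int_Z(F_1\partial_sw+F_2\partial_\theta w+nF_0w)+\langle g_D,w|_D\rangle.$$

Here $\|e^{ns}F\|_Z\lesssim\eta$, and $g_D$ has norm $O(\eta)$ with respect to the part of the $Q$ norm over $D$.

Take Fourier coefficients in $\theta$. Put $m=|k|$, $\sigma_k=u_k'-F_{1,k}$, and $f_k=e^{ns}\sum_j|F_{j,k}|$. With norms in $L^2(0,\ell)$, we have $\sum\|f_k\|^2\lesssim\eta^2$. Test functions vanishing in $D$ give

$$u_k'=\sigma_k+O(e^{-ns}f_k),\qquad\sigma_k'=m^2u_k+O((m+n)e^{-ns}f_k),\qquad\sigma_k(\ell)=0.\tag{A.1}$$

**Low modes.** For $m\le n$, the system for $(nu_k,\sigma_k)$ has a matrix of norm at most $n$. Apply Gronwall's inequality from $s=\ell$. Since $\sum|u_k(\ell)|^2\lesssim\|Tu\|^2$ by (4.3),

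$$\sum_{m\le n}\sup_se^{2ns}(n^2|u_k|^2+|\sigma_k|^2)\lesssim N^2.\tag{A.2}$$

**High modes.** For $\mu=m-n\ge1$, put $X=e^{ns}(\sigma_k+mu_k)$ and $Y=e^{ns}(\sigma_k-mu_k)$. Then

$$X'=(m+n)X+O(mf_k),\qquad Y'=-\mu Y+O(mf_k),\qquad X(\ell)=-Y(\ell).$$

Integrate $Y$ forward and $X$ backward. As $m/\mu\le2n$,

$$\begin{aligned}\sup|Y|&\lesssim|Y(0)|+m\mu^{-1/2}\|f_k\|,&\|Y\|&\lesssim\mu^{-1/2}|Y(0)|+n\|f_k\|,\\|X(s)|&\lesssim e^{-m(\ell-s)}\sup|Y|+m^{1/2}\|f_k\|,&\|X\|&\lesssim m^{-1/2}\sup|Y|+\|f_k\|.\end{aligned}$$

Using $Y(0)=X(0)-2mu_k(0)$, we find for large $n$ that

$$|X(0)|\le\tfrac12m|u_k(0)|+Cm^{1/2}\|f_k\|,\tag{A.3}$$

$$\|X\|^2+\|Y\|^2\lesssim nm|u_k(0)|^2+n^2\|f_k\|^2,\qquad\sup_se^{ns}|u_k|\lesssim|u_k(0)|+\|f_k\|.\tag{A.4}$$

**The interface.** Let $p$ and $p_0$ be the harmonic extensions into $D$ of the high and low modes of $u|_{\partial D}$. Put $H^2=\sum_{m>n}m|u_k(0)|^2$. By (A.2), $\|p_0\|_{H^1(D)}\lesssim n^{-1/2}N$. Testing the equation with any $H^1$ extension of $p$ gives

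$$\int_D\nabla(p+p_0)\cdot\nabla p-2\pi\sum_{m>n}\sigma_k(0)\overline{u_k(0)}=\langle g_D,p\rangle-\int_Dvp.$$

By (A.3), the left side is at least $\pi H^2-C(\eta+n^{-1/2}N)H$. By Lemma A.1, the right side is at most $C(\eta+\|v\|/n)H$. Hence $H\lesssim n^{-1/2}N$. Now (A.2) and (A.4) give, for $h=e^{ns}u$,

$$\int_Ze^{2ns}(|\nabla u|^2+n^2u^2)\lesssim N^2,\qquad\sup_s\|h(s,\cdot)\|_{L^2(d\theta)}\lesssim N/n.$$

**The remaining terms.** Put $\rho=n^{-2/3}$. For $s<\ell-\rho$ we have $|\Psi'|^2\lesssim1/\rho$. On the rest of $Z$, apply (4.4) to $h$ times a cutoff supported in $s>\ell-2\rho$. This gives

$$\|h\|_G^2\lesssim\rho^{-1}n^{-2}N^2+\rho^{1/2}n^{-1}N^2\lesssim n^{-4/3}N^2.$$

In $D$, write $u=p+p_0+\phi_1+\phi_2$, where $\phi_1,\phi_2\in H_0^1(D)$ solve $-\Delta\phi_1=g$ and $\Delta\phi_2=v$. The first three terms have $H^1(D)$ norm $O(N)$, and $\|\phi_2\|_{H^2}\lesssim\|v\|\le n^{1/2}N$.

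The boundary layer inequality $\int_{D\cap\{\delta<t\}}\phi^2\lesssim t\|\phi\|^2_{H^1(D)}$ implies $\int_D\omega^{-2}\phi^2\lesssim n^{-1}\|\phi\|^2_{H^1(D)}$. Apply this to $\phi_2$ and its gradient. All terms of $\|u\|_V^2$ are now $O(N^2)$. ∎

## Appendix B. The multiplier estimate for the Laplacian

By Appendix A, (4.9) holds for $A_0$. Subtracting the solution it provides, we need only prove (4.7) when $A_0w+T'y=0$. Then $w$ is harmonic. Put $M=e^{-n\ell}\|y\|+n^{3/2}\|w\|_D$.

Testing with $w$ gives $\|w\|_{H^1(\Omega)}\lesssim e^{n\ell}M$. Testing with $e^{-2ns}w$, and using (4.5) and $\|\delta\nabla w\|_D\le2\|w\|_D$, gives

$$\|w\|_Q\lesssim n\|e^{-ns}w\|_Z+M.\tag{B.1}$$

Write $w=\operatorname{Re}f$, with $f$ holomorphic in $\Omega$ and $\int_D\operatorname{Im}f=0$. Then $\|f\|_{H^1(\Omega)}\lesssim e^{n\ell}M$. Friedrichs' inequality for conjugate harmonic functions [8] gives $\|f\|_D\lesssim\|w\|_D$.

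Remove an integer power of $e^\zeta$ from $\Psi'$ and split the Laurent series of the logarithm. This factors $\Psi'=E\widetilde E$, where $E$ and $\widetilde E$ are periodic, holomorphic, and zero-free for $s>0$ and $s<\ell$, respectively. We estimate the coefficients of

$$h=(f\circ\Psi)E=\sum_kh_ke^{k\zeta}$$

from each end of the cylinder.

**The inner boundary.** A suitable primitive of $f$ has $H^1(D)$ norm $O(\|w\|_D)$. Differentiating its trace in $\theta$ bounds $(f\circ\Psi)\Psi'$ in $H^{-1/2}(d\theta)$ on $s=0$. Since $1/\widetilde E$ is smooth there,

$$\sum_k\frac{|h_k|^2}{1+|k|}\lesssim\|w\|_D^2\le n^{-3}M^2.\tag{B.2}$$

**The outer boundary.** Write $f\circ\Psi=\sum b_ke^{k\zeta}$. The $H^1$ bound gives

$$\sum_{k<0}|k||b_k|^2+\sum_k|b_k|^2e^{2k\ell}\lesssim e^{2n\ell}M^2.$$

For $k>0$ the Neumann condition reads

$$kb_ke^{k\ell}=k\overline{b_{-k}}e^{-k\ell}-2y_k,\qquad y_k=\frac1{2\pi}\int_{\partial\Omega}ye^{-ik\theta}\,dS.$$

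By the trace theorem in $G$, the functional $\phi\mapsto\int_{\partial\Omega}ye^{-in\theta}\phi\,dS$ has norm $O(\|y\|)$ on $H^{1/2}(d\theta)$. That is, $\sum|y_k|^2/(1+|k-n|)\lesssim\|y\|^2$.

Consequently $e^{-in\theta}(f\circ\Psi)'$ has norm $O(e^{n\ell}M)$ in $H^{-1/2}(d\theta)$ on $s=\ell$. Since $E$ is smooth there, the same holds for $e^{-in\theta}h'$. In particular,

$$\sum_{k>n}\frac{|h_k|^2e^{2(k-n)\ell}}{k-n}\lesssim n^{-2}M^2.\tag{B.3}$$

**Summation.** Let $\rho=1/r$ for $s<2\ell/3$, and $\rho=1$ elsewhere. By (4.3), $|E|^{-2}\lesssim\rho$. Split $e^{-n\zeta}h=S_1+S_2+S_3$ according to $k>n$, $|k|\le n$, and $k<-n$. Then $|e^{-ns}w|^2\lesssim\rho\sum_j|S_j|^2$.

- By (B.3), both $\|S_1\|_Z$ and $\sup_{s<2\ell/3}|S_1|$ are $O(M/n)$. As $\rho$ is integrable, $\int_Z\rho|S_1|^2\lesssim M^2/n^2$.
- The sum $S_2$ is a polynomial in $e^{-\zeta}$, and $\rho\,ds\,d\theta$ gives mass $O(t)$ to discs of radius $t$. Carleson's embedding theorem for the Hardy space [5] and (B.2) yield $\int_Z\rho|S_2|^2\lesssim\sum_{|k|\le n}|h_k|^2\lesssim M^2/n^2$.
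- By (B.2), $\|S_3\|_Z^2\lesssim M^2/n^3$. Hence $\int_{r>\epsilon/n}\rho|S_3|^2\lesssim\epsilon^{-1}M^2/n^2$ for $0<\epsilon<1$.

On the set $r\le\epsilon/n$, (4.4) gives $n^2\int|e^{-ns}w|^2\lesssim\epsilon\|w\|_Q^2$. Altogether,

$$n^2\|e^{-ns}w\|_Z^2\lesssim\epsilon^{-1}M^2+\epsilon\|w\|_Q^2.$$

For a small fixed $\epsilon$, (B.1) yields $\|w\|_Q\lesssim M$. ∎

## Appendix C. Two balls

A Möbius transformation, smooth near $\overline\Omega$, maps the balls onto $D=B(0,1)$ and $\Omega=B(0,e^\ell)$. It preserves the class of weighted Riesz maps. It introduces only smooth positive scalar factors into the coefficients and the $L^2$ norms, and these are handled as in (4.8).

Put $s=\ln|x|$ in $G$, $Z=(0,\ell)\times S^{d-1}$, and $r=1$. Define $n$, $\omega$, and all norms as in section 4. Inequalities (4.4) and (4.5) are immediate. The proofs of Lemma 4.1 and Theorem 4.2 therefore apply once (4.6) and (4.7) are known for $A_0$.

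Expand in orthonormal spherical harmonics $\mathcal Y_k$ of degree $m=m(k)$. The function $|x|^m\mathcal Y_k$ has squared $L^2(D)$ norm $1/(2m+d)$ and Dirichlet integral $m$ over $D$. This proves Lemma A.1.

In Appendix A, use the measure $e^{(d-2)s}ds\,d\theta$ and take the coefficients of the tangential field $F_2$ along the normalized gradients of the $\mathcal Y_k$. The second equation in (A.1) becomes

$$\sigma_k'=m(m+d-2)u_k-(d-2)\sigma_k+O((m+n)e^{-ns}f_k).$$

For low modes the matrix has norm at most $n+C$, so (A.2) holds. For high modes put $X=e^{ns}(\sigma_k+(m+d-2)u_k)$ and keep $Y$. The equation for $X$ is unchanged, and the decay rate of $Y$ becomes $\mu+d-2$. Also $|X(\ell)|\lesssim|Y(\ell)|$ and $Y(0)=X(0)-(2m+d-2)u_k(0)$. Hence (A.3), (A.4), and the rest of Appendix A hold, with the factor $2\pi$ in the interface identity replaced by $1$. This proves (4.6).

The reduction to harmonic $w$ and the estimate (B.1) are also unchanged. For $w=\sum b_k|x|^m\mathcal Y_k$,

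$$n^2\|e^{-ns}w\|_Z^2\lesssim n^2\sum_{m\le n}|b_k|^2+\sum_{m>n}m^2e^{2(m-n)\ell}|b_k|^2\lesssim n^3\|w\|_D^2+e^{-2n\ell}\|y\|^2.$$

This proves (4.7), and with it the first assertion of Theorem 6.1. ∎
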